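\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}

\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\El}{{\mathbf E}_\lambda}
\newcommand{\bj}{{\mathbf j}}
\newcommand{\ind}{{\mathbf 1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}[2]{D\left(#1\,\|\,#2\right)}
\newcommand{\pk}{\operatorname{kl}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cb}{{\mathcal B}}
\newcommand{\cc}{{\mathcal C}}
\newcommand{\cf}{{\mathcal F}}
\newcommand{\ck}{{\mathcal K}}
\newcommand{\cn}{{\mathcal N}}

\title[Aggregation of arbitrary spectral density estimators]{Sharp Kullback-Leibler oracle inequalities for the aggregation of arbitrary spectral density estimators}
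\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider model selection aggregation for the spectral density $f$ of a stationary Gaussian sequence under the Kullback-Leibler loss. Butucea, Delmas, Dutfoy and Fischer proved a sharp oracle inequality in deviation when the logarithms of $f$ and of the $N$ initial estimators lie in Sobolev balls of order $r>1/2$, with constants exponential in the radii. We construct an aggregate, free of tuning parameters, which satisfies such an inequality for every $f$ and for arbitrary non-negative integrable initial estimators. The remainder depends on these estimators only through their number. If $f\leq L$ and $\sqrt f$ has $L^2$-smoothness $s\in(0,1]$, it is of order $L(\log(N)+x)/n+n^{-2s}$ at confidence $1-e^{-x}$, and we prove that this order is optimal. Spectral densities with zeros, jumps or long memory are covered.
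\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In the model selection problem of aggregation theory \cite{nem,tsy03}, one is given deterministic estimators $f_1,\dots,f_N$ of a function $f$, and a sample $X=(X_1,\dots,X_n)$ whose law depends on $f$. The aim is to do almost as well as the best $f_k$. Our loss is the Kullback-Leibler divergence between non-negative integrable functions:
\[
\kl{p}{q}=\int \big(p\log(p/q)-p+q\big).
\]
An aggregate $\hat f$ satisfies a sharp oracle inequality in deviation if for all $x>0$, with probability at least $1-e^{-x}$:
\begin{equation}\label{eq:oracle}
\kl{f}{\hat f}\leq \min_{1\leq k\leq N}\kl{f}{f_k}+R_{n,N,x}.
\end{equation}

For the quadratic loss, procedures which are optimal in expectation may fail in deviation, see \cite{aud}. The remainder $(\log(N)+x)/n$ is attained by $Q$-aggregation, in regression \cite{drz} and in density estimation \cite{bel}. For densities and the Kullback-Leibler loss, the rate $\log(N)/n$ in expectation goes back to \cite{cat,yang}, with a lower bound in \cite{lec}.

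Butucea, Delmas, Dutfoy and Fischer \cite{bddf} established \eqref{eq:oracle} in two models: an i.i.d.\ sample with density $f$, and a stationary Gaussian sequence with spectral density $f$. The first result has since been improved. When the log-ratios of the $f_k$ are bounded by $K$, van der Hoeven, Zhivotovskiy and Cesa-Bianchi \cite{hzc} obtain the order $(\log(N)+(1+K)x)/n$. For arbitrary densities $f_k$, one of which equals $f$, Compton, Lugosi, Mourtada, Qian and Zhivotovskiy \cite{clmqz} show that the optimal order is $x\log(N)/n$ for $1<x<n$. They also treat the misspecified case, with extra logarithmic factors. Both papers use the independence of the observations, through online-to-batch conversion or sample splitting.

Less is known for spectral densities. Linear aggregation under the $L^2$ loss is studied in \cite{cp}. For the Kullback-Leibler loss, the best result we know of is still Theorem 3.10 of \cite{bddf}. It assumes that $\log f$ and the $\log f_k$ lie in Sobolev balls of order $r>1/2$, normalized so that $|\log f|\leq L_0$ and $|\log f_k|\leq K$, and it gives:
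\begin{equation}\label{eq:old}
R_{n,N,x}=4\big(Ke^{L_0}+e^{2L_0+3K}\big)\frac{\log(N)+x}{n}+\frac{\alpha(r,K,L_0)}{n}.
\end{equation}
In particular, all the functions involved must be continuous and bounded away from $0$ and $\infty$.

Our main result, Theorem \ref{theo:main}, removes these assumptions. For arbitrary non-negative integrable $f_1,\dots,f_N$ and every spectral density $f$, we prove \eqref{eq:oracle} with:
\begin{equation}\label{eq:new}
R_{n,N,x}=C\left(\inf_{L>0}\Big\{\frac{L\log(N)}{n}+\int f\log_+\frac fL\Big\}+\frac{M_n(f)\,x}{n}+\kl{f}{\bar f_n}\right).
\end{equation}
Here $C$ is universal, $M_n(f)$ is the largest average of $f$ over an arc of length $1/n$, and $\bar f_n$ is the mean of a tapered periodogram. The aggregate uses neither $x$ nor any information on $f$.

If $f\leq L$ and $\|\sqrt f(\cdot+t)-\sqrt f\|_2^2\leq A|t|^{2s}$ for some $s\in(0,1]$, then \eqref{eq:new} is at most of order:
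\[
L\,\frac{\log(N)+x}{n}+\frac{A}{n^{2s}}.
\]
Proposition \ref{prop:low} gives a matching lower bound. Thus, on this scale of classes, the rate $1/n$ is attainable exactly when $s\geq1/2$, and it needs no condition on the $f_k$. The product $x\log(N)$, which is unavoidable in the i.i.d.\ model, does not appear. Under the assumptions of \cite{bddf}, the remainder \eqref{eq:old} is replaced by $Ce^{L_0}(\log(N)+x+L_0^2)/n$, which is free of $K$ and $r$. For long memory with parameter $d\in(0,1/2)$, we obtain the order $(\log(N)/n)^{1-2d}$ at fixed confidence. The constant $C$ is large, and the aggregate is defined by a fixed point argument for which we claim no efficient algorithm.

Several ideas in the proof come from earlier work. As in $Q$-aggregation \cite{drz,bel,bddf}, a negative curvature term absorbs the noise after a union bound. Replacing log-likelihood ratios by bounded functions is the principle of $\rho$-estimation \cite{bbs}. Our bounded function compares a candidate with several randomly drawn competitors, through a ratio also used in contrastive learning \cite{olv}. Tapering is the classical remedy for leakage, see \cite{dah}, and the decoupling of stationary Gaussian sequences by the Brascamp-Lieb inequality goes back to \cite{kls}. What allows unbounded ratios $f_j/f_k$ is an additional truncated score, which we control through a weighted bound on the periodogram (Lemma \ref{lem:frame}).

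Section \ref{sec:not} fixes the notation. In Section \ref{sec:agg} we define the aggregate, prove a deterministic oracle inequality, and deduce the main theorem and its applications. Section \ref{sec:low} contains the lower bounds. The Appendix collects the Gaussian inequalities we use and the proofs of two analytic lemmas.

\section{Notations}\label{sec:not}

We identify $\T=\R/\mathbb Z$ with $[-1/2,1/2)$ and integrate with respect to the Lebesgue measure. Let $\cb_+$ be the set of integrable functions from $\T$ to $[0,\infty)$. We write $\log_+=\max(\log,0)$, and we agree that $0/0=0$, $0\cdot\infty=0$ and $a/0=\infty$ for $a>0$. The letters $c,C$ denote positive universal constants which may change from line to line.

Let $\pk(a,b)=a\log(a/b)-a+b$ and $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. From $\log t\leq t-1$ we get:
\begin{equation}\label{eq:klH}
\pk(a,b)\geq(\sqrt a-\sqrt b)^2,\qquad\text{and}\qquad \pk(a,b)\leq \frac{(a-b)^2}{b}\leq 9(\sqrt a-\sqrt b)^2\quad\text{if }a\leq4b.
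\end{equation}

A spectral density is an even function $f\in\cb_+$ with $\int f>0$. Under $\P=\P_f$, the sample $X$ is centered Gaussian with the positive definite covariance matrix:
\[
\Sigma_n(f)=\Big(\int e^{2\pi i(j-l)\omega}f(\omega)\,d\omega\Big)_{1\leq j,l\leq n}.
\]
This differs from the convention of \cite{bddf} by a change of variable which preserves $D$. We use the sine taper $w_j=\sqrt{2/(n+1)}\,\sin(\pi j/(n+1))$ and set:
\[
W(\omega)=\sum_{j=1}^n w_je^{-2\pi ij\omega},\qquad I_n(\omega)=\Big|\sum_{j=1}^n w_jX_je^{-2\pi ij\omega}\Big|^2,\qquad \bar f_n=\E[I_n]=|W|^2*f.
\]
We have $\int|W|^2=1$, and $\bar f_n>0$ everywhere since $W$ has finitely many zeros. We also set:
\[
\ck_f(\eps)=\inf_{L>0}\Big\{L\eps+\int f\log_+\frac fL\Big\},\qquad M_n(f)=\sup_{\omega\in\T}\ n\int_\omega^{\omega+1/n}f.
\]

The initial estimators are $f_1,\dots,f_N\in\cb_+$, with $N\geq2$, and $k^*$ minimizes $k\mapsto\kl{f}{f_k}$. Let $\Lambda^+$ be the set of probability vectors on $\{1,\dots,N\}$, and $f_\lambda=\sum_k\lambda_kf_k$ for $\lambda\in\Lambda^+$. Throughout the paper:
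\[
\eps=\frac{\log(N)}{n},\qquad m=100,\qquad T=e^{99},\qquad \kappa=e^{30},\qquad \delta=\frac1{4000}.
\]
These values are not optimized. They satisfy $T^{1/3}\geq3\kappa$ and $T^{2/3}\geq100\kappa^2$.

For $\bj=(j_1,\dots,j_m)\in\{1,\dots,N\}^m$, let $f_\bj=(f_{j_1}+\dots+f_{j_m})/m$. The symbol $\El$ denotes the average over $\bj$ when its coordinates are i.i.d.\ with law $\lambda$, so that $\El f_\bj=f_\lambda$.

\section{Aggregation for the Kullback-Leibler divergence}\label{sec:agg}

\subsection{Aggregation procedure}

The results of this subsection are deterministic: $I_n$ may be any element of $\cb_+$. For $a,b\geq0$ and $t\in[0,\infty]$, let:
\[
\Phi(a,b)=\frac{(m+1)(a-b)}{a+mb},\qquad \varphi(t)=\big(t^{1/3}-T^{1/3}\big)_+,\qquad\chi(t)=1\wedge(t-1)^2.
\]
Notice that:
\begin{equation}\label{eq:Phi}
|\Phi|\leq m+1\qquad\text{and}\qquad\Phi(a,b)^2\leq(m+1)^2\chi(b/a)\quad\text{for }a>0.
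\end{equation}
We define the score of $f_k$ against the mixture $f_\lambda$ by:
\[
S_k(\lambda)=\int I_n\Psi_k(\lambda)+U_k(\lambda)-\int f_k,
\]
where:
\[
\Psi_k(\lambda)=\El\Phi(f_k,f_\bj),\qquad U_k(\lambda)=\sup_{\tau\geq0}\Big\{\int(I_n\wedge\tau)\,\varphi(f_k/f_\lambda)-\tau\eps\Big\}\in[0,\infty].
\]
The bounded function $\Psi_k(\lambda)$ stands in for $\log(f_k/f_\lambda)$ as long as the ratio is below $T$. The term $U_k(\lambda)$ accounts for larger ratios. We look for weights against which no estimator scores above the average.

\begin{lem}\label{lem:exist}
There exists $\hat\lambda\in\Lambda^+$ such that for all $1\leq k\leq N$:
\begin{equation}\label{eq:fixed}
S_k(\hat\lambda)\leq\sum_{j=1}^N\hat\lambda_jS_j(\hat\lambda)=\sum_{j=1}^N\hat\lambda_jU_j(\hat\lambda)-\int f_{\hat\lambda}<\infty.
\end{equation}
\end{lem}

\begin{proof}
If $a_0,\dots,a_m\geq0$ have sum $a>0$, then the numbers
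\[
\Phi\Big(a_i,\frac{a-a_i}{m}\Big)=\frac{m+1}{m}\Big(\frac{(m+1)a_i}{a}-1\Big),\qquad 0\leq i\leq m,
\]
add up to zero. Since also $\Phi(0,0)=0$, the exchangeability of $m+1$ indices drawn from $\lambda$ gives $\sum_k\lambda_k\Psi_k(\lambda)=0$. This proves the equality in \eqref{eq:fixed} for every $\lambda$.

As $f_j/f_\lambda\leq1/\lambda_j$, the function $U_j$ is continuous on $\{\lambda_j>0\}$ by dominated convergence, and $0\leq\lambda_jU_j(\lambda)\leq\lambda_j^{2/3}\int I_n$. Hence $\bar S(\lambda)=\sum_j\lambda_jS_j(\lambda)$ is finite and continuous on $\Lambda^+$. By Fatou's lemma, each $S_k$ is lower semicontinuous. The sets $\{S_k\leq\bar S\}$ are therefore closed. Every $\lambda$ belongs to one of them with $\lambda_k>0$, because a minimum does not exceed an average. By the Knaster-Kuratowski-Mazurkiewicz lemma \cite{kkm}, closed subsets of the simplex with this property have a common point.
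\end{proof}

Our aggregate is $\hat f_*=f_{\hat\lambda}$. The bounds below hold simultaneously for all solutions of \eqref{eq:fixed}. The same continuity arguments show that the set of pairs $(X,\hat\lambda)$ solving \eqref{eq:fixed} is closed, so the lexicographically smallest solution is a measurable choice.

The next lemma provides the curvature term.

\begin{lem}\label{lem:curv}
Let $\lambda\in\Lambda^+$ and $\rho_j=f_j/f_\lambda$. At every point where $f_k>0$:
\[
\log(\rho_k\wedge T)\leq\Psi_k(\lambda)-\frac1{100}\Big(\El\chi(f_\bj/f_k)+\sum_{j=1}^N\lambda_j\rho_j\ind_{\{\rho_j>T\}}\Big).
\]
\end{lem}

\begin{proof}
Call $V$ and $Q$ the two terms in the parentheses. Both lie in $[0,1]$. Let $b=f_\bj/f_k$ and $r=\El b=1/\rho_k$. Set:
\[
g_1=\Phi(1,r)-\log(r^{-1}\wedge T),\qquad g_2=\El\Phi(1,b)-\Phi(1,r).
\]
We have to show that $V+Q\leq100(g_1+g_2)$. Since $\Phi(1,b)=\frac{(m+1)^2}{m(1+mb)}-\frac{m+1}{m}$, an expansion around $r$ gives:
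\begin{equation}\label{eq:gap}
g_2=\frac{(m+1)^2}{(1+mr)^2}\,\El\frac{(b-r)^2}{b+1/m}\geq0.
\end{equation}
For $r>0$ we have $g_1\geq h(r)$, where $h(r)=\Phi(1,r)+\log r$ satisfies:
\[
h(1)=0,\qquad h'(r)=(r-1)\,\frac{1-1/(m^2r)}{(r+1/m)^2}.
\]
On $[1/2,2]$ the last fraction is at least $1/5$, so $h(r)\geq(r-1)^2/10$ there. By monotonicity, $h\geq1/10$ on $[2,\infty)$, and $h\geq h(1/2)=101/102-\log2\geq1/10$ on $[m^{-2},1/2]$. For $r\leq m^{-2}$, we have $g_1\geq\Phi(1,m^{-2})-\log T=1-1/m$. Thus $g_1\geq1/10$ when $r\notin[1/2,2]$, which settles this case.

Let now $r\in[1/2,2]$. Then $b+1/m\leq4\max(1,|b-r|)$, and \eqref{eq:gap} yields:
\[
\El\big[(b-r)^2\wedge|b-r|\big]\leq16g_2.
\]
From $\chi(b)\leq2(r-1)^2+2\big(1\wedge(b-r)^2\big)$, we get $V\leq20g_1+32g_2$. Moreover $b/r=m^{-1}\sum_i\rho_{j_i}$, and $b\geq4$ as soon as one of the $\rho_{j_i}$ exceeds $T$. Hence:
\[
Q\leq r^{-1}\El\big[b\ind_{\{b\geq4\}}\big]\leq4\,\El\big[(b-r)\ind_{\{b\geq4\}}\big]\leq64g_2.
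\]
Adding the two bounds proves the lemma.
\end{proof}

Suppose that $\kl{f}{f_{k^*}}<\infty$, so that $f_{k^*}>0$ a.e.\ on $\{f>0\}$. We set:
\[
\Phi_\bj=\Phi(f_{k^*},f_\bj),\qquad v_\bj=\int f\chi(f_\bj/f_{k^*}),\qquad\Omega_\bj=\big\{|f_\bj-f_{k^*}|\geq f_{k^*}/2\big\}.
\]
These objects do not depend on the data. By \eqref{eq:Phi} and the definition of $\chi$:
\begin{equation}\label{eq:v}
\int f\Phi_\bj^2\leq(m+1)^2v_\bj,\qquad\int_{\Omega_\bj}f\leq4v_\bj.
\end{equation}

\begin{prop}\label{prop:det}
Assume that $\kl{f}{f_{k^*}}<\infty$. Let $R\geq0$, and let $Z\supset\{f=0\}$ be a measurable set with $\int_ZI_n\leq R$. Suppose that for all $\bj$ and all $\tau\geq0$:
\begin{align}
\int(f-I_n)\Phi_\bj&\leq\delta v_\bj+R,\label{eq:a}\\
\int_{\Omega_\bj}f\log_+\frac{f}{\kappa I_n}&\leq\delta v_\bj+R,\label{eq:b}\\
\int_{\Omega_\bj\setminus Z}\frac{(I_n\wedge\tau)^{3/2}}{\sqrt f}\,\ind_{\{I_n>\kappa^2f\}}&\leq\delta v_\bj+\delta\tau\eps+R.\label{eq:c}
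\end{align}
Then $\kl{f}{\hat f_*}-\kl{f}{f_{k^*}}\leq3\ck_f(\eps)+38R$.
\end{prop}

\begin{proof}
We write $\lambda$ for $\hat\lambda$ and omit it from $\Psi_k$ and $U_k$. Let $\rho_j=f_j/f_\lambda$, $v=\El v_\bj$ and $Q_j=\int f\rho_j\ind_{\{\rho_j>T\}}$. Almost everywhere:
\[
\pk(f,f_\lambda)-\pk(f,f_{k^*})=f\log(\rho_{k^*}\wedge T)+f\log_+(\rho_{k^*}/T)+f_\lambda-f_{k^*}.
\]
We bound the first term by Lemma \ref{lem:curv}. We bound $\int(f_\lambda-f_{k^*})$ by \eqref{eq:fixed} with $k=k^*$, which also shows that $U_{k^*}<\infty$. This gives:
\begin{equation}\label{eq:dec}
\kl{f}{\hat f_*}-\kl{f}{f_{k^*}}\leq\Theta_1+\Theta_2+\Theta_3-\frac v{100},
\end{equation}
with:
\[
\Theta_1=\int(f-I_n)\Psi_{k^*},\qquad\Theta_2=\int f\log_+\frac{\rho_{k^*}}T-U_{k^*},\qquad\Theta_3=\sum_{j:\,\lambda_j>0}\lambda_j\Big(U_j-\frac{Q_j}{100}\Big).
\]
Averaging \eqref{eq:a} gives $\Theta_1\leq\delta v+R$.

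For the other two terms, we compare the sets $\{\rho_j>T\}$ with the sets $\Omega_\bj$. Consider a point where $f_{k^*}>0$. If $f_\lambda\leq f_{k^*}/4$, Markov's inequality gives $\El\ind_{\Omega_\bj}\geq1/2$. If $f_\lambda>f_{k^*}/4$ and $\rho_j>T$, then $f_\bj\geq Tf_{k^*}/(4m)\geq2f_{k^*}$ whenever $j_1=j$. Therefore, for $\lambda_j>0$:
\begin{equation}\label{eq:ind}
\ind_{\{\rho_{k^*}>T\}}\leq2\El\ind_{\Omega_\bj},\qquad\ind_{\{\rho_j>T\}}\leq\El[\ind_{\Omega_\bj}\mid j_1=j]+2\El\ind_{\Omega_\bj}.
\end{equation}

We turn to $\Theta_2$. For $a>0$ and $y\geq0$, we have $\sup_{\theta\geq1}\{a\log\theta-\kappa y(\theta-1)\}\leq a\log_+(a/(\kappa y))$. Taking $\theta=(t/T)^{1/3}$ and using $T^{1/3}\geq3\kappa$, we get:
\[
a\log_+(t/T)\leq y\varphi(t)+3a\log_+\Big(\frac a{\kappa y}\Big)\ind_{\{t>T\}}.
\]
This also holds for $t=\infty$. We apply it with $a=f$, $t=\rho_{k^*}$ and $y=I_n\wedge L$, where $L>0$. Since $\int(I_n\wedge L)\varphi(\rho_{k^*})\leq U_{k^*}+L\eps$, we obtain:
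\[
\Theta_2\leq L\eps+3\int f\log_+\frac fL+3\int_{\{\rho_{k^*}>T\}}f\log_+\frac f{\kappa I_n}.
\]
By \eqref{eq:ind} and \eqref{eq:b}, and after minimizing in $L$, this gives $\Theta_2\leq3\ck_f(\eps)+6(\delta v+R)$.

It remains to bound $\Theta_3$. If $T<t<\infty$ and $y\varphi(t)>at/100$, then $100\kappa^2\leq t^{2/3}<100y/a$. Hence for all finite $t\geq0$:
\[
y\varphi(t)-\frac{at}{100}\ind_{\{t>T\}}\leq10\,\frac{y^{3/2}}{\sqrt a}\,\ind_{\{y>\kappa^2a\}}\ind_{\{t>T\}}.
\]
We apply this outside $Z$, with $a=f$, $t=\rho_j$ and $y=I_n\wedge\tau$. By \eqref{eq:ind} and \eqref{eq:c}:
\[
\int(I_n\wedge\tau)\varphi(\rho_j)-\frac{Q_j}{100}\leq\int_ZI_n\varphi(\rho_j)+10\delta\big(\El[v_\bj\mid j_1=j]+2v\big)+30\delta\tau\eps+30R.
\]
We subtract $\tau\eps\geq30\delta\tau\eps$, take the supremum over $\tau$, and average over $j$. Since $\sum_j\lambda_j\varphi(\rho_j)\leq\sum_j\lambda_j\rho_j\leq1$, we find $\Theta_3\leq30\delta v+31R$.

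The three bounds, inserted in \eqref{eq:dec}, give the result because $37\delta\leq1/100$.
\end{proof}

\subsection{The oracle inequality}

Write $X=\Sigma_n(f)^{1/2}\xi$, with $\xi$ standard Gaussian in $\R^n$. For $z\in\R^n$, let $I^z$ be the tapered periodogram of the vector $\Sigma_n(f)^{1/2}z$, so that $I_n=I^\xi$. Separating real and imaginary parts, we get continuous maps $a,b:\T\to\R^n$ such that:
\begin{equation}\label{eq:ab}
I^z=\langle a,z\rangle^2+\langle b,z\rangle^2,\qquad|a|^2+|b|^2=\bar f_n.
\end{equation}
In particular $z\mapsto\sqrt{I^z(\omega)}$ is a seminorm, and $\E[I_n^2]\leq3\bar f_n^2$ by Minkowski's inequality. The following lemma is proved in Section \ref{sec:frame}.

\begin{lem}\label{lem:frame}
There is a probability density $J$ on $\T$, depending only on $n$, such that $\tilde f_n=J*f$ satisfies $\bar f_n\leq C\tilde f_n$, $\tilde f_n\leq CM_n(f)$ and:
\begin{equation}\label{eq:frame}
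\int\Big(1+\frac f{\bar f_n}\Big)\frac{I^z}{(\bar f_n\tilde f_n)^{1/2}}\leq\frac{C|z|^2}{n}\qquad\text{for all }z\in\R^n.
\end{equation}
\end{lem}

Bounds of this kind yield two deviation inequalities.

\begin{lem}\label{lem:dev}
Let $F\subset\T$ be measurable, and let $\sigma>0$ be such that $\int_F(1+f/\bar f_n)I^z\leq\sigma|z|^2$ for all $z$. Let $\ell$ be a bounded measurable function and $u>0$. Each of the following holds with probability at least $1-e^{-u}$:
\begin{align}
\int_F(I_n-\bar f_n)\ell&\leq2\Big(\sigma u\int_F\bar f_n\ell^2\Big)^{1/2}+2\sigma u\|\ell\|_\infty,\label{eq:lin}\\
\int_Ff\log_+\frac{4\bar f_n}{\kappa I_n}&\leq\frac\delta4\int_Ff+8\sigma u.\label{eq:log}
\end{align}
\end{lem}

\begin{proof}
Let $P=aa^\top+bb^\top$ and $Q=\int_F\ell P$, so that $\int_FI_n\ell=\langle\xi,Q\xi\rangle$. By assumption $\int_FP\preceq\sigma\,\mathrm{Id}$, hence $\|Q\|_{\rm op}\leq\sigma\|\ell\|_\infty$. Since $\tr(P(\omega)P(\omega'))$ is non-negative and symmetric in $(\omega,\omega')$:
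\[
\tr(Q^2)\leq\int_F\int_F\ell(\omega)^2\tr\big(P(\omega)P(\omega')\big)\,d\omega'd\omega\leq\sigma\int_F\bar f_n\ell^2.
\]
Thus \eqref{eq:lin} follows from Lemma \ref{lem:gauss}(1).

Let $e(\omega)$ be the unit vector in the direction of the longer of $a(\omega)$ and $b(\omega)$, the first one in case of a tie. Then $I^z\geq\bar f_n\langle e,z\rangle^2/2$. So the image $\nu$ of the measure $(2\sigma)^{-1}f\ind_F\,d\omega$ under $e$ satisfies the condition of Lemma \ref{lem:gauss}(3). Let $\eta=\sqrt{8/\kappa}$ and $h(t)=\frac12\log_+(\eta/|t|)$. We have:
\[
\log_+\frac{4\bar f_n}{\kappa I_n}\leq4h(\langle e,\xi\rangle),\qquad\E\exp h(\xi_1)\leq1+\int_0^\eta\big(\sqrt{\eta/t}-1\big)\,dt=1+\eta.
\]
By Lemma \ref{lem:gauss}(3) and Markov's inequality, $\int_Ffh(\langle e,\xi\rangle)\leq\eta\int_Ff+2\sigma u$ with probability at least $1-e^{-u}$. This gives \eqref{eq:log}, as $4\eta\leq\delta/4$.
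\end{proof}

We can now prove the main result.

\begin{theo}\label{theo:main}
There is a universal constant $C$ with the following property. Let $n\geq1$, $N\geq2$ and $f_1,\dots,f_N\in\cb_+$. Let $X=(X_1,\dots,X_n)$ come from a centered stationary Gaussian sequence with spectral density $f$. For every $x>0$, with probability at least $1-e^{-x}$:
\begin{equation}\label{eq:main}
\kl{f}{\hat f_*}\leq\min_{1\leq k\leq N}\kl{f}{f_k}+C\left(\ck_f\Big(\frac{\log(N)}n\Big)+\frac{M_n(f)\,x}n+\kl{f}{\bar f_n}\right).
\end{equation}
\end{theo}

\begin{proof}
We may assume that the right-hand side is finite. Choose $L>0$ such that
\[
R_0=L\eps+\int f\log_+\frac fL+\frac{M_n(f)\,x}n+\kl{f}{\bar f_n}
\]
is at most twice the sum in parentheses in \eqref{eq:main}. We shall check the assumptions of Proposition \ref{prop:det} with $R=CR_0$. Let $u_0=x+\log5$ and $u_1=u_0+m\log(N)$.

\subsubsection*{First step: Splitting the frequencies}
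Let:
\[
B_1=\{\tilde f_n>6L\},\qquad B_2=\{f/\bar f_n\notin[1/4,4]\},\qquad B=B_1\cup B_2,\qquad G=\T\setminus B.
\]
These sets are deterministic, and $\{f=0\}\subset B$. With $f_+=f\log_+(f/L)$, we have $\int f_+\leq R_0$ and:
\begin{equation}\label{eq:fplus}
f\leq3L+f_+,\qquad\bar f_n\leq3L+|W|^2*f_+,\qquad\tilde f_n\leq3L+J*f_+.
\end{equation}
The third inequality gives $3L|B_1|\leq R_0$, and then the first two give $\int_{B_1}(f+\bar f_n)\leq4R_0$. On $B_2$ we have $f+\bar f_n\leq5(\sqrt f-\sqrt{\bar f_n})^2$. On $G$ we have $(f-\bar f_n)^2\leq9f(\sqrt f-\sqrt{\bar f_n})^2$. Since $H^2(f,\bar f_n)\leq R_0$ by \eqref{eq:klH}, we conclude that:
\begin{equation}\label{eq:bad}
\int_B(f+\bar f_n)\leq9R_0,\qquad\int_G\frac{(f-\bar f_n)^2}f\leq9R_0.
\end{equation}

By Lemma \ref{lem:frame}, the assumption of Lemma \ref{lem:dev} holds for every $F\subset\T$ with $\sigma_0=CM_n(f)/n$, and for every $F\subset G$ with $\sigma_1=C(L\wedge M_n(f))/n$. From \eqref{eq:fplus} we get $M_n(f)/n\leq3L/n+R_0\leq CR_0$. Hence:
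\begin{equation}\label{eq:sigma}
\sigma_0u_0+\sigma_1u_1\leq CR_0.
\end{equation}

\subsubsection*{Second step: The linear terms}
Apply \eqref{eq:lin} with $F=B$, $\ell=1$ and $u=u_0$. By \eqref{eq:bad} and \eqref{eq:sigma}, outside an event of probability at most $e^{-x}/5$:
\begin{equation}\label{eq:IB}
\int_BI_n\leq CR_0.
\end{equation}
Next apply \eqref{eq:lin} with $F=G$, $\ell=-\Phi_\bj$ and $u=u_1$, for each of the $N^m$ values of $\bj$. We use \eqref{eq:v} and the bound $\bar f_n\leq4f$ on $G$. Outside a second event of probability at most $e^{-x}/5$, for all $\bj$:
\[
\int_G(\bar f_n-I_n)\Phi_\bj\leq C\sqrt{R_0v_\bj}+CR_0.
\]
By \eqref{eq:bad} and the Cauchy-Schwarz inequality, $\int_G(f-\bar f_n)\Phi_\bj\leq C\sqrt{R_0v_\bj}$. By \eqref{eq:bad} and \eqref{eq:IB}, $\int_B(f-I_n)\Phi_\bj\leq CR_0$. Adding these three bounds and using $C\sqrt{R_0v_\bj}\leq\delta v_\bj+C^2R_0/(4\delta)$, we obtain \eqref{eq:a}.

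\subsubsection*{Third step: Small values of the periodogram}
Since $\log4\geq1$, we have $f\log_+(f/(4\bar f_n))\leq\pk(f,\bar f_n)$. Thus:
\[
\int_{\Omega_\bj}f\log_+\frac f{\kappa I_n}\leq R_0+\int_Bf\log_+\frac{4\bar f_n}{\kappa I_n}+\int_{G\cap\Omega_\bj}f\log_+\frac{4\bar f_n}{\kappa I_n}.
\]
Apply \eqref{eq:log} to $B$ with $u=u_0$, and to each $G\cap\Omega_\bj$ with $u=u_1$. By \eqref{eq:v}, \eqref{eq:bad} and \eqref{eq:sigma}, inequality \eqref{eq:b} holds for all $\bj$, outside an event of probability at most $2e^{-x}/5$.

\subsubsection*{Fourth step: Large values of the periodogram}
On $G$ we have $\E[I_n^2]\leq48f^2$. By \eqref{eq:v} and Markov's inequality, $\xi$ belongs with probability at least $1/2$ to the closed set:
\[
\cc_\bj=\Big\{z\in\R^n:\ \int_{G\cap\Omega_\bj}\frac{(I^z)^2}f\leq384\,v_\bj\Big\}.
\]
Let $\cc$ be the closed set of points within distance $\sqrt{2\log(2N^m)}$ of every $\cc_\bj$. Lemma \ref{lem:gauss}(2) and a union bound give $\P(\xi\in\cc)\geq1/2$. We apply Lemma \ref{lem:gauss}(2) again, this time to $\cc$. Outside an event of probability at most $e^{-x}/5$, we can write:
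\[
\xi=z+y,\quad|y|^2\leq2u_0,\qquad\text{and for all }\bj,\quad z=z_\bj+y_\bj,\quad z_\bj\in\cc_\bj,\quad|y_\bj|^2\leq C\log(N).
\]
The point of this decomposition is that $y$ does not depend on $\bj$, while the bound on $y_\bj$ does not depend on $x$.

Let $Z=B\cup\{I_n>4I^z\}$. Where $I_n>4I^z$, the triangle inequality gives $I_n\leq4I^y$. With \eqref{eq:IB} and \eqref{eq:sigma}, we get:
\[
\int_ZI_n\leq CR_0+8\sigma_0u_0\leq CR_0.
\]
Outside $Z$, we have $I_n\leq4I^z\leq16\max(I^{z_\bj},I^{y_\bj})$ and $f\geq\bar f_n/4$. The integrand in \eqref{eq:c} is bounded both by $I_n^2/(\kappa f)$ and by $\sqrt\tau\,I_n/\sqrt f$. It is therefore at most:
\[
\frac{256}\kappa\,\frac{(I^{z_\bj})^2}f+32\sqrt\tau\,\frac{I^{y_\bj}}{\sqrt{\bar f_n}}.
\]
The integral of the first term over $\Omega_\bj\setminus Z$ is at most $256\cdot384\,v_\bj/\kappa\leq\delta v_\bj$. For the second term, we use \eqref{eq:frame} and the bound $\tilde f_n\leq6L$ on $G$. Its integral is at most:
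\[
C\sqrt{\tau L}\,\frac{|y_\bj|^2}n\leq C\sqrt{\tau L}\,\eps\leq\delta\tau\eps+CL\eps.
\]
This proves \eqref{eq:c} for all $\bj$ and all $\tau\geq0$.

\subsubsection*{Fifth step: Conclusion}
The excluded events have total probability at most $e^{-x}$. Outside them, Proposition \ref{prop:det} applies with $R=CR_0$, and this gives \eqref{eq:main}.
\end{proof}

\subsection{Applications}

For $s\in(0,1]$ and $A>0$, let $\cn_s(A)$ be the set of spectral densities whose square root satisfies the Nikolskii condition:
\[
H^2\big(f(\cdot+t),f\big)\leq A|t|^{2s}\qquad\text{for all }t\in\R.
\]
The next lemma, proved in Section \ref{sec:bias}, controls the bias without any upper or lower bound on $f$.

\begin{lem}\label{lem:bias}
If $f\in\cn_s(A)$, then $\kl{f}{\bar f_n}\leq Cs^{-1}An^{-2s}$.
\end{lem}

\subsubsection{Bounded spectral densities}
Let $\cf_s(L,A)=\{f\in\cn_s(A):f\leq L\}$. For $f\leq L$ we have $\ck_f(\eps)\leq L\eps$ and $M_n(f)\leq L$. Theorem \ref{theo:main} and Lemma \ref{lem:bias} give the following result.

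\begin{cor}\label{cor:bounded}
Let $f\in\cf_s(L,A)$ and $f_1,\dots,f_N\in\cb_+$. For all $x>0$, with probability at least $1-e^{-x}$:
\[
\kl{f}{\hat f_*}\leq\min_{1\leq k\leq N}\kl{f}{f_k}+C\Big(L\,\frac{\log(N)+x}n+\frac A{s\,n^{2s}}\Big).
\]
\end{cor}

\begin{rem}
Under the assumptions of Theorem 3.10 of \cite{bddf}, we have $f=e^g$ with $\|g\|_\infty\leq L_0$, and the Fourier coefficients of $g$ satisfy $\sum_k|k||g_k|^2\leq L_0^2$. Hence:
\[
H^2\big(f(\cdot+t),f\big)\leq e^{L_0}\sum_k|g_k|^2\sin^2(\pi kt)\leq\pi L_0^2e^{L_0}|t|.
\]
Corollary \ref{cor:bounded} with $s=1/2$ then gives the remainder $Ce^{L_0}(\log(N)+x+L_0^2)/n$. The case $s=1/2$ also contains every $f$ whose square root has bounded variation. Examples are step functions, which may vanish on intervals, and the spectral densities of non-invertible ARMA processes.
\end{rem}

\subsubsection{Long memory}
Let $d\in(0,1/2)$. If $\sqrt{f(\omega)}=|\omega|^{-d}g(\omega)$ with $g$ Lipschitz, as for FARIMA processes, then $f\in\cn_{1/2-d}(A)$ for some $A$. Indeed, by scaling, $\int_\R(|\omega+t|^{-d}-|\omega|^{-d})^2d\omega$ is a finite multiple of $|t|^{1-2d}$.

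\begin{cor}\label{cor:long}
Let $f\in\cn_{1/2-d}(A)$ satisfy $f(\omega)\leq L|\omega|^{-2d}$, and let $f_1,\dots,f_N\in\cb_+$. For all $x>0$, with probability at least $1-e^{-x}$:
\[
\kl{f}{\hat f_*}\leq\min_{1\leq k\leq N}\kl{f}{f_k}+C_d\,\frac{L(\log N)^{1-2d}+Lx+A}{n^{1-2d}},
\]
where $C_d$ depends only on $d$.
\end{cor}

\begin{proof}
Taking the level $L\eps^{-2d}$ in the definition of $\ck_f$ gives:
\[
\ck_f(\eps)\leq L\eps^{1-2d}+2L\int_0^\eps\omega^{-2d}\log(\eps/\omega)\,d\omega\leq C_dL\eps^{1-2d}.
\]
We also have $M_n(f)\leq C_dLn^{2d}$. It remains to apply Theorem \ref{theo:main} and Lemma \ref{lem:bias}.
\end{proof}

\section{Lower bounds}\label{sec:low}

As in \cite{lec,bel,bddf}, we reduce aggregation to a testing problem. The true spectral density will be one of the $f_k$, so the minimum in \eqref{eq:oracle} is zero. Estimators take their values in $\cb_+$.

Consider spectral densities $g$ and $f_k=g(1+h_k)$, where $0\leq h_k\leq\theta\leq1/2$. Since $\Sigma_n(g)\preceq\Sigma_n(f_k)\preceq(1+\theta)\Sigma_n(g)$, the eigenvalues of $\Sigma_n(g)^{-1}\Sigma_n(f_k)$ have the form $1+\nu_{k,i}$ with $0\leq\nu_{k,i}\leq\theta$.

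\begin{lem}\label{lem:test}
Let $x\geq0$. Assume that $\sum_i\nu_{k,i}^2\leq(\log(N)+x)/4$ for all $k$, and that $H^2(f_j,f_k)\geq4\Delta$ for all $j\neq k$. Then every estimator $\hat f_n$ satisfies:
\[
\max_{1\leq k\leq N}\P_{f_k}\Big(\kl{f_k}{\hat f_n}\geq\Delta\Big)\geq\frac{e^{-x}}8.
\]
\end{lem}

\begin{proof}
Diagonalizing the two covariance matrices simultaneously, we get:
\[
\int\frac{(d\P_{f_k})^2}{d\P_g}=\prod_i(1-\nu_{k,i}^2)^{-1/2},\qquad\int\frac{(d\P_g)^2}{d\P_{f_k}}=\prod_i\Big(1-\frac{\nu_{k,i}^2}{(1+\nu_{k,i})^2}\Big)^{-1/2}.
\]
Both are at most $\exp(\sum_i\nu_{k,i}^2)\leq(Ne^x)^{1/4}$. The events $E_k=\{\kl{f_k}{\hat f_n}<\Delta\}$ are disjoint, because $H^2\leq D$ and $H$ is a distance. Hence $\P_g(E_k)\leq1/N$ for some $k$. We now use the Cauchy-Schwarz inequality. If $x\leq\log(N)$, it gives $\P_{f_k}(E_k)\leq N^{-1/4}\leq7/8$. If $x>\log(N)$, it gives $1/4\leq\P_g(E_k^c)^2\leq e^{x/2}\P_{f_k}(E_k^c)$. The claim follows in both cases.
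\end{proof}

Let $p=\lceil8\log_2N\rceil$, so that $\log(N)\leq p\leq13\log(N)$. By the Varshamov-Gilbert bound \cite[Lemma 2.9]{tsy09}, there are words $\beta^1,\dots,\beta^N\in\{0,1\}^p$ at mutual Hamming distance at least $p/8$. For $\theta\in(0,1/2]$, we define:
\begin{equation}\label{eq:bumps}
h_k(\omega)=\theta\sin^2(2\pi p\omega)\sum_{i=1}^p\beta^k_i\,\ind_{\{i-1\leq2p|\omega|<i\}}.
\end{equation}
These functions are even and $2\pi p\theta$-Lipschitz, with values in $[0,\theta]$. They satisfy $\int(h_j-h_k)^2\geq3\theta^2/64$ for $j\neq k$. We shall also use that:
\begin{equation}\label{eq:sqrt}
|a-b|/3\leq\big|\sqrt{1+a}-\sqrt{1+b}\big|\leq|a-b|\qquad\text{for }a,b\in[-1/2,1/2].
\end{equation}

\subsection{Bounded spectral densities}

For fixed $s$, the remainder in Corollary \ref{cor:bounded} has the optimal order in $n$, $N$, $x$, $L$ and $A$, in the range given below. The first condition is the analogue of the one in Proposition 4.3 of \cite{bddf}.

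\begin{prop}\label{prop:low}
Let $s\in(0,1]$, $L,A>0$, $n\geq1$, $N\geq2$ and $x\geq0$ satisfy:
\[
L\,\frac{\log(N)+x}n\leq\min\Big(L,\frac A{(\log N)^{2s}}\Big)\qquad\text{and}\qquad\frac A{n^{2s}}\leq L.
\]
Then there exist $f_1,\dots,f_N\in\cf_s(L,A)$ such that:
\[
\inf_{\hat f_n}\max_{1\leq k\leq N}\P_{f_k}\left(\kl{f_k}{\hat f_n}\geq c\Big(L\,\frac{\log(N)+x}n+\frac A{n^{2s}}\Big)\right)\geq\frac{e^{-x}}8.
\]
\end{prop}

\begin{proof}
It is enough to give one family for each of the two terms, and to keep the family corresponding to the larger one. If $h$ is even and $2\pi q\theta$-Lipschitz, with $|h|\leq\theta\leq1/2$, then \eqref{eq:sqrt} gives:
\begin{equation}\label{eq:member}
L(1+h)/2\in\cf_s\big(L,\,20L\theta^2q^{2s}\big).
\end{equation}

For the first term, take $g=L/2$ and $f_k=g(1+h_k)$, with $h_k$ given by \eqref{eq:bumps} and $\theta^2=(\log(N)+x)/(4000n)$. By \eqref{eq:member} with $q=p$, we have $f_k\in\cf_s(L,A)$. Moreover $\sum_i\nu_{k,i}^2\leq n\theta^2$, and $H^2(f_j,f_k)\geq cL\theta^2$ for $j\neq k$. Lemma \ref{lem:test} gives the claim.

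For the second term, take $f_\pm(\omega)=L(1\pm\theta\cos(2\pi n\omega))/2$ with $\theta^2=An^{-2s}/(20L)$, and repeat these two functions to get $N$ of them. They belong to $\cf_s(L,A)$ by \eqref{eq:member} with $q=n$, and $H^2(f_+,f_-)\geq cAn^{-2s}$. Since $\Sigma_n(f_+)=\Sigma_n(f_-)$, the sample has the same law under both. For one of the two signs, we thus have $\kl{f_\pm}{\hat f_n}\geq H^2(f_+,f_-)/4$ with probability at least $1/2$.
\end{proof}

\subsection{Long memory}

The class of Corollary \ref{cor:long} contains $\cf_{1/2-d}(L,A)$, so the power of $n$ in that corollary is optimal by Proposition \ref{prop:low}. We do not determine the optimal power of $\log(N)$ for fixed $A$. We show, however, that the first term of the remainder in \eqref{eq:main} has the right order on the class $\{f\leq|\omega|^{-2d}\}$.

\begin{prop}\label{prop:lowlong}
Let $d\in(0,1/2)$, $K\geq1$ and $26K\log(N)\leq n$. Set $\Delta=K^{-2d}(\log(N)/n)^{1-2d}$. There exist spectral densities $f_k(\omega)\leq|\omega|^{-2d}$, $1\leq k\leq N$, such that:
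\[
\frac{M_n(f_k)}n\leq\frac{C\Delta}{\log(N)},\qquad\kl{f_k}{|W|^2*f_k}\leq\frac{C\Delta}K,\qquad\inf_{\hat f_n}\max_k\P_{f_k}\Big(\kl{f_k}{\hat f_n}\geq c\Delta\Big)\geq\frac18.
\]
\end{prop}

For fixed $x$ and large $K$ and $N$, the last two terms in \eqref{eq:main} are an arbitrarily small fraction of $\Delta$. Hence the first term cannot be replaced by $o((\log(N)/n)^{1-2d})$ on this class, whatever constant is put in front of the other two.

\begin{proof}
Let $\ell=Kp/n\leq1/2$, so that $\ell^{1-2d}/K$ is within universal factors of $\Delta$. Consider the autoregressive spectral density:
\[
g(\omega)=\frac{\ell^{2-2d}}{2\,|1-(1-\ell)e^{2\pi i\omega}|^2}.
\]
The squared modulus lies between $\ell^2+8\omega^2$ and $\ell^2+40\omega^2$. Thus $2g\leq\max(\ell,|\omega|)^{-2d}$ everywhere, and $g\geq c\ell^{-2d}$ on $[-\ell,\ell]$. Take $\theta^2=1/(200K)$ in \eqref{eq:bumps} and set:
\[
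f_k(\omega)=g(\omega)\Big(1+h_k\Big(\frac\omega{2\ell}\Big)\ind_{\{|\omega|<\ell\}}\Big).
\]
Then $f_k\leq\max(\ell,|\omega|)^{-2d}$, which gives the bound on $M_n(f_k)$. By \eqref{eq:sqrt}, $H^2(f_j,f_k)\geq c\ell^{1-2d}\theta^2\geq c\Delta$ for $j\neq k$.

Under $\P_g$, the variables $X_1$ and $X_j-(1-\ell)X_{j-1}$, $2\leq j\leq n$, are independent. Under $\P_{f_k}$, the variance of the first is multiplied by at most $1+\theta$, and that of each of the others by $\int f_k/g\leq1+2\ell\theta$. Computing the trace in these coordinates gives $\sum_i\nu_{k,i}\leq\theta(1+2n\ell)$. So $\sum_i\nu_{k,i}^2\leq3Kp\theta^2\leq\log(N)/4$, and Lemma \ref{lem:test} applies with $x=0$.

Finally $|(\sqrt g)'|\leq C\ell^{1-d}/(\ell^2+\omega^2)$, whence $\int|(\sqrt{f_k})'|^2\leq C\ell^{-1-2d}(1+p^2\theta^2)$. Lemma \ref{lem:bias} with $s=1$ bounds the bias by $C\ell^{-1-2d}p^2/n^2\leq C\Delta/K$.
\end{proof}

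\section{Appendix}

\subsection{Results on Gaussian vectors}

\begin{lem}\label{lem:gauss}
Let $\xi$ be standard Gaussian in $\R^n$, and let $u>0$.
\begin{enumerate}
\item For a symmetric matrix $Q$, with probability at least $1-e^{-u}$:
\[
\langle\xi,Q\xi\rangle-\tr(Q)\leq2\sqrt{u\tr(Q^2)}+2u\|Q\|_{\rm op}.
\]
\item If $\cc$ is closed and $\P(\xi\in\cc)\geq1/2$, then $\P\big(\operatorname{dist}(\xi,\cc)>\sqrt{2u}\big)\leq e^{-u}$.
\item Let $\nu$ be a finite measure on the unit sphere, with total mass $|\nu|$, such that $\int\langle e,z\rangle^2\nu(de)\leq|z|^2$ for all $z$. Then for every continuous $h:\R\to[0,\infty]$:
\[
\E\exp\Big(\int h(\langle e,\xi\rangle)\,\nu(de)\Big)\leq\big(\E\exp h(\xi_1)\big)^{|\nu|}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Property (1) is Example 2.12 of \cite{blm}. Property (2) follows from the Gaussian isoperimetric inequality, see Chapter 10 of \cite{blm}.

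If $\nu$ has finitely many atoms $e_i$, with masses $\nu_i>0$, the condition in (3) is equivalent to $(\langle e_i,e_j\rangle)_{i,j}\preceq\operatorname{diag}(1/\nu_i)$. Under this condition, the Gaussian Brascamp-Lieb inequality \cite[Theorem 1(i)]{cdp} states that $\E\prod_iF_i(\langle e_i,\xi\rangle)^{\nu_i}\leq\prod_i(\E F_i(\xi_1))^{\nu_i}$ for measurable $F_i\geq0$. This gives (3) for such $\nu$.

For general $\nu$, we may assume that $h$ is bounded, by monotone convergence. Take finitely supported measures $\nu^{(l)}$ converging weakly to $\nu$. For fixed $\theta\in(0,1)$, the measure $\theta\nu^{(l)}$ satisfies the condition when $l$ is large. We conclude by dominated convergence, letting $l\to\infty$ and then $\theta\to1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:frame}}\label{sec:frame}

\subsubsection*{First step: The spectral window}
We claim that:
\begin{equation}\label{eq:W}
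|W(\omega)|\leq\frac{C\sqrt n}{(1+n|\omega|)^2}\quad\text{on }\T,\qquad|W(\omega)|^2\geq\frac n4\quad\text{for }|\omega|\leq\frac1{4n}.
\end{equation}
The Cauchy-Schwarz inequality gives $|W|\leq\sqrt n$. If $(w_j)$ is extended by zero, the absolute values of its second differences add up to at most $Cn^{-3/2}$. Two summations by parts then give $4\sin^2(\pi\omega)|W(\omega)|\leq Cn^{-3/2}$, and the upper bound follows. For $|\omega|\leq1/(4n)$, the phases $2\pi\omega(j-(n+1)/2)$ lie in $[-\pi/4,\pi/4]$, so $|W(\omega)|\geq\sum_jw_j/\sqrt2$. The lower bound follows from $\sum_jw_j\geq\sum_jw_j^2/\max_jw_j\geq\sqrt{(n+1)/2}$.

Let $J(\omega)=c_nn(1+n|\omega|)^{-4/3}$, with $c_n$ chosen so that $\int J=1$. Then $c\leq c_n\leq C$, and \eqref{eq:W} gives:
\begin{equation}\label{eq:J}
|W|^2\leq CJ,\qquad|W|^{2/3}\leq Cn^{-2/3}J.
\end{equation}
Covering $\T$ by arcs of length $1/n$ and using $\sum_{l\geq1}l^{-4/3}<\infty$, we get $J*q\leq CM_n(q)$ for all $q\in\cb_+$. This proves the first two assertions of the lemma.

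On an arc $\Gamma$ of length at most $1/(4n)$, \eqref{eq:W} gives:
\begin{equation}\label{eq:local}
\bar f_n\geq\frac n4\int_\Gamma f.
\end{equation}
Hence $\int_\Gamma f/\bar f_n\leq4/n$. It follows that $M_n(f/\bar f_n)\leq16$, and so $J*(1+f/\bar f_n)\leq C$.

\subsubsection*{Second step: Proof of \eqref{eq:frame}}
Let $y=\Sigma_n(f)^{-1/2}z$, $P(\omega)=\sum_ly_le^{-2\pi il\omega}$ and $q=|P|^2f$. Then $\int q=|z|^2$. Since $\Sigma_n(f)^{1/2}z=\Sigma_n(f)y$, we have $I^z=|W*(Pf)|^2$. In this convolution, the modulus of the integrand factors as:
\[
|W|\,|P|\,f=\big(|W|^2f\big)^{1/4}\big(|W|^{2/3}f\big)^{1/4}\big(|W|^{2/3}q\big)^{1/2}.
\]
H\"older's inequality and \eqref{eq:J} give:
\[
I^z\leq\bar f_n^{1/2}\big(|W|^{2/3}*f\big)^{1/2}\big(|W|^{2/3}*q\big)\leq\frac Cn\,(\bar f_n\tilde f_n)^{1/2}\,(J*q).
\]
As $J$ is even, the left-hand side of \eqref{eq:frame} is at most $Cn^{-1}\int q\cdot\big(J*(1+f/\bar f_n)\big)\leq C|z|^2/n$. \qed

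\subsection{Proof of Lemma \ref{lem:bias}}\label{sec:bias}

Let $q_l$ be obtained by averaging $f$ over the dyadic arcs of length $2^{-l}$. The function $b\mapsto(\sqrt a-\sqrt b)^2$ is convex, so Jensen's inequality and \eqref{eq:W} give:
\[
H^2(f,\bar f_n)\leq A\int|W(t)|^2|t|^{2s}dt\leq CAn^{-2s},\qquad H^2(f,q_l)\leq2^l\int_{|t|\leq2^{-l}}A|t|^{2s}dt\leq2A\,4^{-ls}.
\]
Since $q_{l+1}\leq2q_l$, we get from \eqref{eq:klH} that $\kl{q_{l+1}}{q_l}\leq9H^2(q_{l+1},q_l)\leq CA\,4^{-ls}$. For $l'>l$ we have $\kl{q_{l'}}{q_l}=\int q_{l'}\log q_{l'}-\int q_l\log q_l$, so these divergences telescope. As $q_{l'}\to f$ a.e., Fatou's lemma yields:
\[
\kl{f}{q_l}\leq Cs^{-1}A\,4^{-ls}.
\]

Choose $l$ with $4n\leq2^l<8n$. Then $q_l\leq32\bar f_n$ by \eqref{eq:local}. Almost everywhere on $\{f>4\bar f_n\}$:
\[
\pk(f,\bar f_n)\leq f\log(f/q_l)+f\log32\leq\pk(f,q_l)+5f\leq\pk(f,q_l)+20\big(\sqrt f-\sqrt{\bar f_n}\big)^2.
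\]
On $\{f\leq4\bar f_n\}$, the final bound holds by \eqref{eq:klH}. Integrating gives $\kl{f}{\bar f_n}\leq\kl{f}{q_l}+20H^2(f,\bar f_n)\leq Cs^{-1}An^{-2s}$. \qed

\end{document}
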